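# Online Basestation Allocation with Limited Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online allocation of $n$ users to $m$ time-sharing basestations when a user may only be allocated to a basestation that covers it. The objective is the sum-rate, the rates are arbitrary, $n$ is known, and users arrive in uniformly random order. Under full coverage, Thangaraj and Vaze obtained a constant competitive ratio. Under arbitrary coverage, we show that the optimal ratio of randomized algorithms, with no limit on running time, is $\Theta(\min\{m,\sqrt n/\log n\})$. If the coverage map is known in advance and every user is covered at least twice, the optimal ratio as $n\to\infty$ lies between $\chi$ and $e\chi$, where $\chi$ is the fractional chromatic number of the map. Users covered only once cost at most a further factor logarithmic in the maximum overlap, and on some maps this factor is necessary. Finally, with one reassignment per arrival, an exponential-time algorithm is $O(\log m)$-competitive under arbitrary coverage.

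## I. Introduction

A basestation that divides its time equally among its users delivers the average of their rates. To maximize the sum-rate, an allocation must therefore keep weak users away from strong ones. Thangaraj and Vaze [1] studied the online version of this problem with $n$ users and $m$ basestations. They showed that the best deterministic competitive ratio for worst-case arrivals is of order $n$. For random arrivals, their HideAndSeek algorithm has ratio $8m/(m-1)$. It hides one random basestation, seeks an online matching on the others, and sends every unmatched user to the hidden one.

Thus almost all users are sent to a basestation chosen without regard to whether they can hear it. In a network of any size, most of them cannot. We ask what remains possible if *each user must be allocated to a basestation that covers it*. The hidden basestation must then be replaced by a set that covers the weak users, and this set has to be formed online, before the strong users have been located.

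Several lines of earlier work are related:

(a) Random-order weighted matching [2], [3], where users may be rejected. Substituting the algorithm of Kesselheim, Radke, Tönnis and Vöcking [3] into HideAndSeek improves the constant $8$ to $e$ as $n\to\infty$. We borrow their method of re-solving an offline problem at each arrival and counting earlier proposals backwards.

(b) Basestation allocation with waterfilling [4]. That utility is monotone and submodular, so a weak user does no harm.

(c) Online set packing [5] and streaming independent sets [6], from which we take the use of random priorities to resolve conflicts.

(d) Coloring of geometric hypergraphs [7], which we apply to coverage by discs.

To our knowledge, competitive ratios for the time-sharing utility under coverage constraints have not been studied. We prove the following results, all for random arrival order.

- **Known coverage map.** If every user is covered at least twice, the optimal ratio as $n\to\infty$ is between $\chi$ and $e\chi$, where $\chi$ is the fractional chromatic number of the map. The factor $m/(m-1)$ of [1] is the value of $\chi$ under full coverage, and $\chi\le4$ for discs. If users may be covered only once, the upper bound becomes $O(\chi\log r)$, where $r\ge2$ bounds the number of basestations covering a user. The logarithm is necessary even for discs.

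- **Arbitrary coverage.** Our main result is that the optimal ratio is $\Theta(\min\{m,\sqrt n/\log n\})$. The lower bound holds even if every user is covered exactly twice. The matching algorithm takes exponential time, and ratio $O(\sqrt n)$ is attainable in polynomial time.

- **Reassignments.** In [1], one reassignment per arrival improves the guarantee by a factor of four. Under arbitrary coverage, it brings the ratio down to $O(\log m)$, using exponential time.

## II. Allocation with Limited Coverage: Model and Preliminaries

There are $n\ge2$ users and $m\ge2$ basestations, which we also call stations. User $i$ has a nonempty *range* $N_i\subseteq[m]$ and a weight $w_{ij}\ge0$ for each $j\in N_i$. A *pair* is an $(i,j)$ with $j\in N_i$. An allocation partitions the users into sets $M_1,\dots,M_m$, with $i\in M_j$ only if $j\in N_i$. Its utility is
$$TS=\sum_{j:\,M_j\ne\emptyset}\frac1{|M_j|}\sum_{i\in M_j}w_{ij}.$$
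We call $|M_j|$ the *degree* of $j$.

The model of [1] has $N_i=[m]$. Requiring a positive rate for every user corresponds to $N_i=\{j:w_{ij}>0\}$. Our lower bounds use zero weights inside ranges. They also hold under the positive-rate requirement, because replacing these zeros by $\epsilon$ changes any utility by at most $m\epsilon$.

A user is *captive* if $|N_i|=1$ and *flexible* otherwise. Let $F_j$ be the number of captive users of station $j$.

### A. Offline versus online allocation

An adversary fixes the ranges and weights, and the users arrive in uniformly random order, each revealing its range and weights. An online algorithm knows $n$ and $m$, may randomize, and allocates each user irrevocably on arrival. Its competitive ratio is the supremum over instances of $\mathrm{OPT}/E[TS]$, where $\mathrm{OPT}$ is the optimal offline utility. Let $\eta^*(n,m)$ be the infimum of this ratio over algorithms.

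An algorithm can sort $n$ independent uniform numbers and attach them to the arrivals. We therefore assume that the users have independent uniform arrival times in $[0,1]$. Ties between pairs are broken using station indices and independent random user labels, on which we condition throughout.

We use the following Chernoff bounds, valid for binomial and hypergeometric $X$ with mean $\mu$ [8]:
$$\Pr(X\le\mu/2)\le e^{-\mu/8},\qquad \Pr(X\ge2\mu)\le e^{-\mu/3}.\tag{1}$$

### B. Optimal offline utility

Fix an optimal allocation. In it, let $d_j$ be the degree of $j$, let $V_j$ be the utility of $j$, and let $i_j$ be a heaviest user at $j$ when $d_j\ge1$. Then $d_j\ge F_j$ and $w_{i_jj}\ge V_j$. Write $V(J)=\sum_{j\in J}V_j$.

For an integer $\ell\ge1$, put
$$b_j=F_j+\ell,\qquad v_{ij}=w_{ij}/b_j.$$
A *packing* $P$ is a set of pairs that uses each user at most once and each station $j$ at most $b_j$ times. Its value is $v(P)=\sum_{(i,j)\in P}v_{ij}$.

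**Lemma 1.** *For every $J\subseteq[m]$, some packing using only stations of $J$ has value at least $\sum_{j\in J}V_j\,d_j/(d_j+\ell)$.*

*Proof.* At each $j\in J$, take the $\min\{d_j,b_j\}$ heaviest users of the optimal allocation. Their average weight is at least $V_j$, and $b_j\le d_j+\ell$. ∎

### C. A general hide-and-seek scheme

A *hiding rule* draws a set $A$ of *reserved* stations and gives each arriving flexible user a *default* station in its range. Its random choices are independent of the arrival times. We combine it with the following procedure, which has integer parameters $h,\ell\ge1$.

**Seek$(h,\ell)$**

1. At time $1/2$, set $c_j$ to $\ell$ plus the number of captive users of $j$ seen so far.
2. For a set $S$ of flexible users, define $G(S)$ greedily. Scan their pairs in decreasing order of $w_{ij}/c_j$. Accept $(i,j)$ if $i$ has fewer than $h$ accepted pairs and $j$ has fewer than $c_j$.
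3. Let $S_t$ be the set of flexible users that have arrived by time $t$. A flexible user $i$ arriving at $t>1/2$ *proposes* each of its pairs in $G(S_t)$. The first $c_j$ proposals at station $j$ are called *offers*.
4. If exactly one offer of a flexible user is at a reserved station, allocate the user there. Allocate all other flexible users, including those arriving before time $1/2$, to their defaults. Allocate captive users to their own stations.

Let $L_j$ be the number of users whose default is $j$. We sometimes run the scheme only on the users that remain after an initial phase. These users then form the instance, with fresh arrival times and their own values of $F_j$, and $L_j$ also counts the users already placed at $j$.

Numbers $q_j\ge0$ are *admissible* if, for every arrival order, every $j$, and every set $Q$ of fewer than $h$ other stations,
$$E\left[\mathbf 1\{j\in A,\ A\cap Q=\emptyset\}\,\frac{b_j}{b_j+L_j}\right]\ge q_j.\tag{2}$$

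**Proposition 2.** *Suppose that no range contains more than $r\ge1$ stations that have captive users, and put $\Lambda=1+16\ln(4r)$. Let $(q_j)$ be admissible and let $P$ be a packing. Suppose that $q_j\ge q>0$ at every station used by $P$, and that $\sum_{j\in Q}q_j\ge q'>0$ for every set $Q$ of $h$ stations. Then*
$$E[TS]\ge\frac{v(P)}{128\,(2/q+\Lambda/q')}.$$
*If $h>m$, the term $\Lambda/q'$ is omitted.*

The proof is in the Appendix. We can always take $r\le n$, so $\Lambda=O(\log n)$.

## III. Bounds on Average Case Competitive Ratio

### A. Case I: Known coverage map

A *map* is a family $\mathcal H$ of nonempty sets with union $[m]$. In this case the algorithm is given $\mathcal H$, and every range is a member of it. Let $\eta^*(\mathcal H)$ be the limit superior of the optimal competitive ratio as $n\to\infty$.

A set of stations is *independent* if it contains no member of $\mathcal H$ of size at least two. The *fractional chromatic number* $\chi$ is the least number such that some random independent set contains each station with probability at least $1/\chi$.

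**Theorem 3.** *Every map satisfies $\eta^*(\mathcal H)\ge\chi$. If $\mathcal H$ has no singleton, then $\eta^*(\mathcal H)\le e\chi$. If all its members have size at most $r$, where $r\ge2$, then $\eta^*(\mathcal H)=O(\chi\log r)$.*

*Proof.* For the upper bounds, reserve a random independent set $A$ as in the definition of $\chi$. Every flexible user can be given a default outside $A$. Hence $q_j=1/\chi$ is admissible for Seek$(1,1)$, and Lemma 1 and Proposition 2 give the ratio $O(\chi\log r)$.

If there are no singletons, use the algorithm of [3] instead of Seek. For $n$ users in random order, it finds a matching whose expected weight is at least $1/e-1/n$ times the maximum. Run it on the stations of $A$, and send unmatched users to their defaults. The matching $\{(i_j,j):j\in A,\ d_j\ge1\}$ has expected weight at least $\mathrm{OPT}/\chi$, which gives the bound $e\chi$.

For the lower bound, assume that some member has size at least two, since otherwise $\chi=1$. By the minimax theorem, some distribution $\nu$ on the stations gives every independent set mass at most $1/\chi$. Spread $n-1$ users of weight zero evenly over the members of size at least two. Add one user with weight $1$ at a station $j^*\sim\nu$, and weight zero elsewhere in some range containing $j^*$. All other users can avoid $j^*$, so $\mathrm{OPT}=1$.

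The allocation made before this user arrives is independent of $j^*$. With probability $1-o(1)$, every member of size at least two has by then appeared at least $\sqrt n$ times. In that event, the stations of degree less than $\sqrt n/m$ form an independent set. Therefore $E[TS]\le1/\chi+m/\sqrt n+o(1)$. ∎

The logarithm arises because a station that has shown no captive users may still have many to come.

**Proposition 4.** *For $r\ge2$, let $\mathcal H$ consist of $[r]$ and the singletons $\{1\},\dots,\{r+1\}$. Then $\chi\le2$, but $\eta^*(\mathcal H)\ge\frac14(1-1/e)\ln r$.*

*Proof.* Omitting a random station of $[r]$ shows that $\chi\le2$. Put $\lambda=\frac12\ln r$. Give the stations $j\in[r]$ independent numbers $F_j$ of captive users of weight zero, with
$$\Pr(F_j=f)\propto\lambda^{2f}/(f!)^2.$$
Add one strong user with range $[r]$ and all weights $1$. The normalizing sum is at most $e^{2\lambda}=r$. So with probability at least $1-1/e$ some $F_j$ is zero, and then $\mathrm{OPT}=1$.

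Pad the instance to $n$ users with captive users of station $r+1$, of weight zero. As $n\to\infty$, this is possible with probability $1-o(1)$. Fix the strong user's time $t\in(0,1)$. Given $F_1,\dots,F_r$, the number of padding users before $t$ is within $o(1)$ of $\mathrm{Bin}(n,t)$ in total variation. Up to an additive $o(1)$, we may thus assume that the padding reveals nothing.

Suppose that station $j\in[r]$ has shown $x$ captive users by time $t$, and put $z=\lambda^2(1-t)$. The conditional probability that $F_j=x+s$ is proportional to $a_s=z^s/((x+s)!\,s!)$. Since
$$\frac{a_s}{(1+x+s)^2}\le\frac{a_s}{(1+x+s)(1+s)}=\frac{a_{s+1}}z,$$
the conditional expectation of $(1+F_j)^{-2}$ is at most $1/z$. Whichever station is chosen, the conditional expected utility is therefore at most $1/(\lambda\sqrt{1-t})$. Integrating over $t$ gives $E[TS]\le2/\lambda+o(1)$. ∎

### B. Case II: Arbitrary coverage

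Now nothing is known about the ranges in advance.

**Theorem 5.** *For randomized algorithms with no limit on running time,*
$$\eta^*(n,m)=\Theta\left(\min\left\{m,\ \frac{\sqrt n}{\log n}\right\}\right).$$
*The lower bound holds even if every range has size two.*

Allocating every user to its heaviest station is $n$-competitive. We may therefore assume that $n$ exceeds a sufficiently large absolute constant.

#### 1) Lower bound on the competitive ratio

Use $k=\min\{m,\lfloor\sqrt n/\ln n\rfloor\}$ stations. Spread $n-1$ users of weight zero evenly over their $\binom k2$ two-element subsets. Each subset is the range of at least $\kappa=\ln^2n$ users. Add one user with weight $1$ at a uniformly random station $j^*$, and weight zero at a second station. Then $\mathrm{OPT}=1$.

Suppose this user arrives at time $t$. Let $\delta_1\le\dots\le\delta_k$ be the degrees just before then. The allocation so far is independent of $j^*$, so the expected utility given $t$ is at most
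$$\frac1k\,E\sum_{s=1}^k\frac1{1+\delta_s}.\tag{3}$$

Put $s_0=48\ln k/(t\kappa)$, and consider a set of $s\ge s_0+1$ stations. The number of arrived users whose range lies inside it is binomial, with mean at least
$$t\kappa s(s-1)/2\ge24s\ln k.$$
By (1), except with probability $\sum_{s\ge1}k^sk^{-3s}\le1/k$, all these numbers are at least half their means. Applying this to the $s$ stations of least degree gives $\delta_s\ge t\kappa(s-1)/4$ for all $s\ge s_0+1$.

The expectation in (3) is thus at most $\min\{k,\ 2+O(\ln k/(t\kappa))\}$. Its integral over $t$, split at $t=1/k$, is at most $3+O(\ln^2k/\kappa)=O(1)$. Hence $\eta^*(n,m)=\Omega(k)$.

#### 2) Upper bound on the competitive ratio

Suppose that we reserve a single station $j$, choose all defaults elsewhere, and run Seek$(m+1,1)$. Then $q_j=1$ is admissible, with zero at the other stations. By Proposition 2,
$$E[TS]\ge v(P)/256\quad\text{for every packing $P$ that uses only $j$.}\tag{4}$$
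A uniformly random $j$ gives ratio $O(m)$, by Lemma 1.

It remains to obtain utility $\Omega(\gamma)\mathrm{OPT}$, where $\gamma=\ln n/\sqrt n$. Put
$$D=\sqrt n\ln n,\qquad\ell=\lceil\ln^2n\rceil,\qquad R=\lceil n^{0.45}\rceil.$$
The *core* of a flexible user consists of the first $\min\{3,|N_i|\}$ stations of its range. Let $g_j$ be the number of users whose core contains $j$, so that $\sum_jg_j\le3n$. For the analysis, divide the stations with $d_j\ge1$ into four classes:

- $J_1$: those with $g_j>D$;
- $J_2$: those with $g_j\le n^{0.45}$;
- $J_3$: those with $n^{0.45}<g_j\le D$ and $d_j\ge\ell$;
- $I$: those with $n^{0.45}<g_j\le D$ and $d_j<\ell$.

Let $I_0$ consist of the $\min\{R,|I|\}$ stations of $I$ with the largest $V_j$.

We give four algorithms. The first handles $J_1$, and the second handles $J_2$ and $J_3$. The third handles $I$ when its value is spread over many stations, and the fourth handles $I_0$. We write $\mathrm{ALG}_s$ for the expected utility of $\mathcal A_s$.

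**Algorithm $\mathcal A_1$.** If the first user is captive, allocate arbitrarily. Otherwise, choose $j$ uniformly from its core and allocate the user to another station. On the remaining users, run the algorithm of (4) with $j$ reserved.

**Lemma 6.** $\mathrm{ALG}_1=\Omega(\gamma)V(J_1)$.

*Proof.* Let $P_j$ be the packing of Lemma 1 for $\{j\}$ with parameter $1$, so $v(P_j)\ge V_j/2$. Each choice of a first user and a station of its core has probability at least $1/(3n)$. Deleting that user leaves $F_j$ unchanged, and each pair of $P_j$ is lost for at most one such user. By (4),
$$\mathrm{ALG}_1\ge\sum_{j\in J_1}\frac{(g_j-1)\,v(P_j)}{768\,n}=\Omega(D/n)V(J_1).\qquad∎$$

**Algorithm $\mathcal A_2$.** Reserve each station independently with probability $p=n^{-0.35}$. A user's default is an unreserved station of its core if there is one, and otherwise any station of its core. Run Seek$(h,\ell)$ with $h=\lceil1/(2p)\rceil$.

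**Lemma 7.** $\mathrm{ALG}_2=\Omega(\gamma)V(J_2\cup J_3)$.

*Proof.* The event in (2) has probability at least $p/2$. Conditioned on it, a user whose core contains $j$ has default $j$ with probability at most $p$. By Jensen's inequality, the numbers
$$q_j=\frac p{2(1+pg_j/\ell)}$$
are admissible. For any set $Q$ of $h$ stations, convexity gives
$$\sum_{j\in Q}\frac p{2(2+pg_j)}\ge\frac{hp}{2(2+3np/h)}\ge\frac{n^{-0.3}}{32}.\tag{5}$$
So in Proposition 2 we can take $\Lambda/q'=O(n^{0.3}\log n)$.

On $J_2$ we have $q_j=\Omega(n^{-0.45})$, and Lemma 1 gives a packing of value at least $V(J_2)/(1+\ell)$. On $J_3$ we have $q_j=\Omega(\ell/D)=\Omega(\gamma)$, and Lemma 1 gives a packing of value at least $V(J_3)/2$. Apply Proposition 2 to each packing. ∎

The next algorithm learns a partial coloring of the stations by removing large sparse sets one after another. For a set $Q$ of stations, let $a(Q)$ count the users whose range is a two-element subset of $Q$.

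**Algorithm $\mathcal A_3$.**

1. Reserve stations as in $\mathcal A_2$. Call the users arriving before $\tau=n^{-0.15}$ *test users*. Allocate the flexible ones to their defaults under $\mathcal A_2$.
2. Let $K$ be the set of stations that lie in the cores of at least $n^{0.3}/2$ test users. Call a set $Q$ of $R$ stations *thin* if at most $\ell R$ of the users counted by $a(Q)$ are test users.
3. Form a maximal family of disjoint thin subsets of $K$. Choose a member $Q^*$ uniformly, with $Q^*=\emptyset$ if the family is empty.
4. Run Seek$(h,\ell)$ on the remaining users. Choose each default in the core, preferring an unreserved station and, failing that, a station outside $Q^*$.

**Lemma 8.** $V(I)\le4V(I_0)+O(n^{0.45}\ell)\,\mathrm{ALG}_3$.

*Proof.* With probability $1-o(1)$, the following all hold.

(i) There are at most $2\tau n$ test users. Hence $|K|\le12n^{0.55}$.

(ii) Each $j\in I$ lies in the cores of between $\tau g_j/2$ and $2\tau g_j$ test users. Hence $I\subseteq K$.

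(iii) Every thin $Q\subseteq K$ has $a(Q)\le2\ell R/\tau$.

(iv) At each station, the captive test users outnumber the other captive users by at most $\ell$.

Statements (i) and (ii) follow from (1). For (iii), at most $(3n)^R$ sets of size $R$ consist of stations with $g_j>0$. By (1), such a set with $a(Q)>2\ell R/\tau$ is thin with probability at most $e^{-\ell R/4}$. A failure of (iv) at $j$ requires $F_j>\ell$ and has probability at most $2^{F_j}\tau^{F_j/2}\le(4\tau)^{\ell/2}$. At most $n$ stations have captive users, so a union bound applies.

Condition on test users satisfying (i)–(iv). The family has at most $12n^{0.1}$ members. Every $R$-element subset $Q$ of $I$ is thin, because the optimal allocation places all users counted by $a(Q)$ in $Q$, and $d_j<\ell$ there. By maximality, the family misses fewer than $R$ stations of $I$.

Call a station in a member $Q$ *congested* if it lies in the ranges of more than $n^{0.35}$ users counted by $a(Q)$. By (iii), the number of congested stations is at most
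$$\frac{4\ell|K|}{\tau n^{0.35}}\le48\ell n^{0.35}\le R.$$
Let $I'$ consist of the stations of $I$ that lie in a member and are not congested. Then $V(I')\ge V(I)-2V(I_0)$.

Now fix $Q^*$, and condition on the event in (2). At any station $j$, the captive test users contribute at most $b_j$ to $L_j$, by (iv). Flexible users contribute at most $pg_j$ in expectation. Thus $p/(2(2+pg_j))$ is admissible everywhere, and (5) applies.

For $j\in I'\cap Q^*$, the expected contributions to $L_j$ are smaller:

- less than $\ell$ from captive test users;
- at most $2\tau Dp=2\ln n$ from flexible test users;
- at most $pn^{0.35}=1$ from later users with a two-element range inside $Q^*$;
- zero from other later users with a two-element range;
- at most $p^2D\le1$ from later users with a three-element core.

Their sum is at most $2\ell\le2b_j$, so we may take $q_j\ge p/6$ at these stations.

Apply Proposition 2 to the pairs $(i_j,j)$ for which $j\in I'\cap Q^*$ and $i_j$ is not a test user. Each has value at least $V_j/(2\ell)$. Let $Z$ be the sum of $V_j$ over those $j\in I$ for which $i_j$ is a test user. Averaging over $Q^*$ gives
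$$V(I)-2V(I_0)-Z\le O(n^{0.45}\ell)\,E[TS\mid\text{test users}].$$
This holds on an event of probability $1-o(1)$, and $E[Z]=\tau V(I)$. Taking expectations proves the lemma. ∎

The last algorithm reserves a station only after a strong user has appeared there. If the station has random priority $u$ and the user arrives at time $t$, its degree is then roughly $utg_j$. Integrating over $u$ and over $t$ yields one logarithm each.

**Algorithm $\mathcal A_4$.** Put $\sigma=n^{-0.01}$, $R'=\lceil n^{0.48}\rceil$, $\beta=2+\ln n$ and $p'=1/(2R'\beta)$.

1. Draw independent uniform numbers $U_j\in[0,1]$. The test users are now those arriving before $\sigma$. A station is *eligible* if it has no captive test user.
2. For a set $S$ of non-test users, take their heaviest pair at each eligible station where they have one. Let $\mathrm{Top}(S)$ be the $R'$ heaviest of these pairs, or all of them if there are fewer.
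3. A pair $(i,j)$ is a *leader* if it belongs to $\mathrm{Top}(S)$, where $S$ consists of the non-test users up to and including $i$. When a leader $(i,j)$ with $U_j\le p'$ first appears, reserve one such $j$. No other station is ever reserved.
4. Allocate $i$ to the reserved station $j$ if $(i,j)$ is a leader. Allocate every other flexible user to the currently unreserved station of its core with the largest $U$.

**Lemma 9.** $\mathrm{ALG}_4=\Omega(\gamma)V(I_0)$.

*Proof.* Condition on the set of test users, and let $x_j$ count those whose core contains $j$. Let $P^*$ be $\mathrm{Top}$ of the set of all non-test users. Fix $(i,j)\in P^*$. Condition also on the time $t>\sigma$ of $i$, and on $U_j=u\le p'$.

A pair in $\mathrm{Top}(S)$ stays there when other users are deleted from $S$. So $(i,j)$ is a leader, and the leaders of other users remain leaders if $i$ is deleted. After this deletion, the $s$th non-test user is uniform among the first $s$. It therefore has at most $R'/s$ leaders in expectation, and at most $1/s$ at $j$. Including those of $i$, the expected number of leaders is at most $R'\beta$, and the expected number at $j$ is at most $\beta$.

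The leaders do not depend on $U$. Hence the event $\mathcal B$ that no leader has a station $k\ne j$ with $U_k\le p'$ has probability at least $1/2$. On $\mathcal B$, station $j$ is reserved by time $t$ and receives $i$. Its final degree is then at most the sum $X$ of three quantities:

- $F_j$;
- the number of leaders at $j$;
- the number of users before time $t$ in whose core $j$ has the largest $U$.

We have $E[X]\le F_j+\beta+u(x_j+tg_j)$. By Cauchy–Schwarz, $E[\mathbf 1_{\mathcal B}/X]\ge1/(4E[X])$. Summing over $P^*$ gives
$$E[TS\mid\text{test users}]\ge\sum_{(i,j)\in P^*}\frac{w_{ij}}4\int_\sigma^1\!\!\int_0^{p'}\frac{du\,dt}{F_j+\beta+u(x_j+tg_j)}.\tag{6}$$

Call $j\in I_0$ *lucky* if it is eligible, $i_j$ is not a test user, $x_j\le4\sigma D$, and no eligible station has more than $n^{0.02}$ captive users. The probability that $j$ is not lucky is at most
$$\ell\sigma+\sigma+\tfrac14+n\exp(-n^{0.01})\le\tfrac12.$$
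It therefore suffices to show that (6) is $\Omega(\gamma)$ times the sum of $V_j$ over the lucky stations.

First consider a lucky station $j$ used by $P^*$. Its pair has weight at least $V_j$. For $u\ge\ell/(\sigma D)$ and $t\ge\sigma$, we have $F_j+\beta\le2\ell\le2utD$ and $x_j+tg_j\le5tD$. Its integral in (6) is thus at least
$$\frac1{7D}\,\ln\frac1\sigma\,\ln\frac{p'\sigma D}\ell=\Omega\left(\frac{\ln^2n}D\right)=\Omega(\gamma),$$
because $p'\sigma D/\ell=\Theta(n^{0.01}/\ln^2n)$.

Next suppose that some lucky stations are not used by $P^*$. Then $|P^*|=R'$, and each of these stations has $V_j\le\theta$, where $\theta$ is the least weight in $P^*$. Their values sum to at most $R\theta$.

The denominator in (6) at a station $k$ of $P^*$ is at most $2n^{0.02}+2p'g_k$. The average of these bounds over $P^*$ is at most $2n^{0.02}+6np'/R'=O(n^{0.04})$. By convexity, (6) is at least
$$\Omega\left(\frac{\theta R'p'}{n^{0.04}}\right)=\Omega\left(\frac\theta{n^{0.04}\ln n}\right)=\Omega(\gamma R\theta),$$
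since $\gamma R=O(n^{-0.05}\ln n)$. Averaging the two lower bounds on (6) completes the proof. ∎

*Proof of Theorem 5.* The lower bound and the $O(m)$ upper bound were proved above. Lemmas 6–9 give
$$\mathrm{OPT}=V(J_1)+V(J_2\cup J_3)+V(I)\le O(1/\gamma)\sum_{s=1}^4\mathrm{ALG}_s.$$
Running one of the four algorithms, chosen uniformly, therefore has ratio $O(\sqrt n/\log n)$. ∎

### C. Practical implications

Smorodinsky [7] proved that any finite family of discs in the plane can be colored with four colors so that every point lying in at least two discs lies in two of different colors. Hence $\chi\le4$ when coverage regions are discs. If the discs are known and all users are covered at least twice, Theorem 3 gives a limiting ratio of at most $4e$.

If captive users are allowed and at most $r$ discs share a point, the ratio for the worst known disc map is $\Theta(\log r)$. For the lower bound, all ranges of Proposition 4 occur for $r$ equal discs centered evenly on a small circle, together with one distant disc.

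The only step in Theorem 5 that is not polynomial-time is the search for thin sets. Algorithms $\mathcal A_1$ and $\mathcal A_2$ alone give ratio $O(\sqrt n)$. To see this, take $\ell=1$ and split the stations at $g_j=\sqrt n$ in the proofs of Lemmas 6 and 7. The same exponent is a computational barrier even offline.

**Proposition 10.** *For every $0<\epsilon<1/2$, approximating $\mathrm{OPT}$ within $n^{1/2-\epsilon}$ is NP-hard.*

*Proof.* Take a graph on $[m]$ with independence number $\alpha$. Create a captive user of weight $1$ for each vertex, and a user of weight zero for each edge, with that edge as its range. Then $n\le m^2$ and $\mathrm{OPT}=\sum_j1/d_j\ge\alpha$.

The set $B$ of stations with $2^s\le d_j<2^{s+1}$ spans at most $2^{s+1}|B|$ edges. By Turán's theorem, $\alpha\ge|B|/(5\cdot2^s)$, so $B$ contributes at most $5\alpha$ to $\mathrm{OPT}$. Thus $\mathrm{OPT}\le5\alpha(1+\log_2m)$. The claim follows because approximating $\alpha$ within $m^{1-\epsilon}$ is NP-hard [9]. ∎

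## IV. Reassignments

As in [1], suppose now that any one earlier user may be moved at each arrival. Coverage is arbitrary and unknown.

**Algorithm $\mathcal R$.**

1. Allocate the set $S$ of the first $\lfloor n/2\rfloor$ users arbitrarily.
2. Compute an optimal allocation of $S$, with degrees $d'_j$ and station utilities $V'_j$. Set the price $\pi_j=V'_j/d'_j$, with $\pi_j=0$ if $d'_j=0$.
3. Allocate each later user to a cheapest station in its range. Use the reassignments to move the users of $S$ to their computed stations.

**Theorem 11.** *With random arrivals and one reassignment per arrival, $\mathcal R$ is $O(\log m)$-competitive.*

*Proof.* Let $z(Q)$ count the users with range inside $Q$, and let $z_0(Q)$ count those in $S$. Since $|S|\ge n/3$, (1) gives $\Pr(z_0(Q)\le z(Q)/6)\le e^{-z(Q)/24}$. Hence, except with probability $\sum_{s\ge1}m^sm^{-4s}\le1/7$,
$$z(Q)\le6z_0(Q)+96|Q|\ln m\quad\text{for all }Q\subseteq[m].\tag{7}$$

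Assume (7). Let $V'=\sum_jV'_j$, let $L_j$ count the later users allocated to $j$, and let $Q_\theta=\{j:\pi_j>\theta\}$. Then
$$\sum_j\pi_jL_j\le\int_0^\infty z(Q_\theta)\,d\theta\le6\sum_{i\in S}\min_{j\in N_i}\pi_j+96\ln m\sum_j\pi_j\le(6+96\ln m)V'.$$
The last step uses $\sum_j\pi_jd'_j=V'$. If $V'>0$, Cauchy–Schwarz gives
$$TS\ge\sum_{j:\,d'_j\ge1}\frac{V'_j}{1+L_j/d'_j}\ge\frac{(V')^2}{V'+\sum_j\pi_jL_j}\ge\frac{V'}{7+96\ln m}.$$
The final bound is trivial if $V'=0$.

Let $(M_j)$ be the optimal allocation of all users, and put $Y=\sum_j\sum_{i\in M_j\cap S}w_{ij}/d_j$. Restricting this allocation to $S$ shows that $V'\ge Y$. Also $Y\le\mathrm{OPT}$ and $E[Y]\ge\mathrm{OPT}/3$. Therefore
$$E[TS]\ge\frac{(1/3-1/7)\,\mathrm{OPT}}{7+96\ln m}.\qquad∎$$

*Discussion:* For $m=\lceil\sqrt n\rceil$, one reassignment per arrival reduces the optimal ratio from $\Theta(\sqrt n/\log n)$ to $O(\log n)$. Algorithm $\mathcal R$ solves the offline problem exactly, so by Proposition 10 it is not efficient unless P = NP.

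## V. Conclusions

The constant competitive ratio for time-sharing basestation allocation depends on having a place to put weak users. When users must be served by a basestation that covers them, the optimal random-order ratio becomes $\Theta(\min\{m,\sqrt n/\log n\})$. A known map with bounded fractional chromatic number and no captive users restores a constant ratio, and reassignments give a logarithmic one with no map at all.

The constants in Theorem 5 are very large, and we have not tried to optimize them. We do not know whether its ratio can be attained in polynomial time, where $\eta^*(\mathcal H)$ lies between $\chi$ and $e\chi$ for maps without singletons, or whether the logarithm in Theorem 11 is necessary.

## Appendix: Proof of Proposition 2

Put $u_{ij}=q_jv_{ij}$ and $\rho=2/q+\Lambda/q'$, and extend $u$ additively to sets of pairs. Split $P$ into the pairs $P_c$ of captive users and the pairs $P_f$ of flexible users. Let $\mathcal O$ be the set of offers.

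*Step 1: From utility to offers.* Fix all arrival times, which fixes $\mathcal O$. Since $c_j\le b_j$, the final degree of $j$ is at most $F_j+c_j+L_j\le2(b_j+L_j)$. For an offer $(i,j)$, apply (2) with $Q$ the set of stations of the other offers of $i$. For a captive user, apply it with $Q=\emptyset$. Averaging over the times gives
$$E[TS]\ge\tfrac12\big(u(P_c)+E[u(\mathcal O)]\big).\tag{8}$$

*Step 2: From offers to greedy solutions.* Fix the times of the captive users, and hence all $c_j$. The probability that a flexible user $i$ proposes $(i,j)$, given that it arrives at time $t>1/2$, is
$$\frac1t\Pr\big((i,j)\in G(S_t)\big).$$

Condition on the time $t$ of $i$ and on $S_t$. These determine its proposals. The earlier flexible users have independent uniform times in $(0,t)$. Each has arrival density $1/t$ and belongs to $S_s$ with probability $s/t$. So the expected rate of proposals at $j$ at a time $s\in(1/2,t)$ is $1/s$ times the expected number of pairs of $G(S_s)$ at $j$. This rate is at most $c_j/s$.

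The expected number of earlier proposals at $j$ is therefore at most $c_j\ln2$. By Markov's inequality, a proposal of $i$ is an offer with probability at least $1-\ln2>1/4$. Hence
$$E[u(\mathcal O)]\ge\frac14\int_{1/2}^1E[u(G(S_t))]\,dt.\tag{9}$$

*Step 3: A packing that fits the estimated capacities.* Call a flexible user $i$ *reliable* if $b_k\le\Lambda c_k$ for all $k\in N_i$. A failure at $k$ requires that $F_k>\Lambda-1$, and that fewer than $F_k/4$ captive users of $k$ arrive before time $1/2$. By (1), this has probability at most $e^{-(\Lambda-1)/16}=1/(4r)$. So $i$ is reliable with probability at least $3/4$. Since $c_j/b_j\le1$ and $E[c_j/b_j]\ge1/2$,
$$E\big[\mathbf 1\{i\text{ is reliable}\}\,c_j/b_j\big]\ge1/4.$$

Fix $t\ge1/2$. At each station $j$, keep $c_j$ uniformly chosen pairs of $P_f$, or all of them if there are fewer. Given $c_j$, each pair is kept with probability at least $c_j/b_j$. Let $P'$ consist of the kept pairs whose user is reliable and belongs to $S_t$. The set $S_t$ is independent of the captive users' times, so
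$$E[v(P')]\ge v(P_f)/8.\tag{10}$$

*Step 4: Comparison with the greedy solution.* Write $G=G(S_t)$. Each $(i,j)\in P'$ is of at least one of three kinds.

- It belongs to $G$. These pairs have total value at most $u(G)/q$.
- Station $j$ has $c_j$ pairs in $G$ that were scanned before $(i,j)$. Each has value at least $v_{ij}$, and $P'$ has at most $c_j$ pairs at $j$. So pairs of this kind have total value at most $u(G)/q$.
- User $i$ has $h$ pairs $(i,k)$ in $G$ that were scanned before $(i,j)$. By reliability, each satisfies
$$v_{ik}\ge\frac{w_{ik}}{\Lambda c_k}\ge\frac{w_{ij}}{\Lambda c_j}\ge\frac{v_{ij}}\Lambda.$$
Together they contribute at least $q'v_{ij}/\Lambda$ to $u(G)$. Each user occurs at most once in $P'$, so pairs of this kind have total value at most $\Lambda u(G)/q'$. There are none if $h>m$.

Thus $v(P')\le\rho\,u(G)$. With (9) and (10), this gives $E[u(\mathcal O)]\ge v(P_f)/(64\rho)$. Also $u(P_c)\ge q\,v(P_c)\ge v(P_c)/\rho$. Substituting into (8) proves the proposition. ∎

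## References

[1] A. Thangaraj and R. Vaze, "Online algorithms for basestation allocation," arXiv:1308.1212, 2013.

[2] N. Korula and M. Pál, "Algorithms for secretary problems on graphs and hypergraphs," in *Proc. ICALP*, 2009.

[3] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking, "An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions," in *Proc. ESA*, 2013.

[4] K. K. Thekumparampil, A. Thangaraj, and R. Vaze, "Sub-modularity of waterfilling with applications to online basestation allocation," arXiv:1402.4892, 2014.

[5] Y. Emek, M. M. Halldórsson, Y. Mansour, B. Patt-Shamir, J. Radhakrishnan, and D. Rawitz, "Online set packing," *SIAM J. Comput.*, vol. 41, 2012.

[6] B. V. Halldórsson, M. M. Halldórsson, E. Losievskaja, and M. Szegedy, "Streaming algorithms for independent sets in sparse hypergraphs," *Algorithmica*, vol. 76, 2016.

[7] S. Smorodinsky, "On the chromatic number of geometric hypergraphs," *SIAM J. Discrete Math.*, vol. 21, 2007.

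[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[9] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, 2007.
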